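# Betting (Forever?) with Equivalent Credence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian agents with equivalent priors are sure that their forecasts will merge. In the large-worlds model of Gilboa, Samuelson and Schmeidler, the prior is replaced by a credence function, a probability measure over *sets* of states, and merging can fail. We ask what equivalence still implies. For finitely many agents and outputs, we determine exactly which stationary beliefs about the next output can be induced by equivalent credence functions. When the beliefs put weight on the same sets, including every singleton and some larger set, the criterion is that a Chernoff coefficient of the agents' plausibilities exceed one. In a symmetric binary example, ambiguity $\varepsilon$ sustains disagreement of order $\sqrt\varepsilon$, enough for the agents to bet after every history. For history-dependent beliefs with such a common support and weights bounded away from zero, we give a min-cut criterion. Whenever it holds, the credence functions can be taken to be equivalent priors on a common partition into finite cells. Almost sure merging returns if the expected cell size is finite, and no sublinear moment condition suffices.

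## 1 Introduction

### 1.1 Motivation

Equivalence of priors is a demanding assumption. Kakutani [13] shows that two distinct *iid* beliefs are mutually singular. Blackwell and Dubins [5] show that agents whose priors have the same null sets expect to agree in the long run. Such agents expect their opportunities for betting to disappear.

Gilboa, Samuelson and Schmeidler [9] study agents who assign weights to conjectures, or sets of states, and discard conjectures as the data refute them. They observe that equivalence of these *credence functions* does not ensure merging. This leaves a question. Does equivalence then restrict beliefs at all? If we observe what several agents believe after each history, can we tell whether they could have started by agreeing on which collections of conjectures are negligible?

### 1.2 The Limits of Disagreement

We call beliefs *reconcilable* if they are induced by equivalent credence functions. Section 3 characterizes reconcilable stationary beliefs, for any finite number of agents and outputs.

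The leading case is easy to state. Suppose the agents' Möbius transforms put weight on the same sets, including every singleton and at least one larger set. Let $p^i(y)$ be the plausibility that agent $i$ gives to output $y$. The beliefs of two agents are reconcilable if and only if

$$\min_{0\le s\le 1}\ \sum_y p^1(y)^s\,p^2(y)^{1-s}>1 .$$

Otherwise, *every* pair of credence functions inducing these beliefs is mutually singular.

The criterion allows a great deal. One agent can forever place the probability of heads in $[0.565,0.575]$ while the other forever places it in $[0.425,0.435]$. These agents will bet against each other after every history. The criterion also has bite, since the intervals $[0.57,0.58]$ and $[0.42,0.43]$ require singular credence functions.

### 1.3 Disagreement in Small Worlds

Sections 4 and 5.1 let beliefs depend on the history. We retain the assumption of the leading case about which sets receive weight, and require these weights to be bounded away from zero. Reconcilability is then equivalent to a min-cut condition.

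Moreover, all such reconcilable beliefs can be held by agents who meet the formal small-worlds conditions of [9, Section 2.4]. These agents partition the states in the same way and hold equivalent probabilities over the cells. The cells can even be finite. A common state space and equivalent priors over it are thus compatible with perpetual betting.

Section 5.2 identifies a condition that restores agreement. Equivalent credence functions merge almost surely if the expected number of states in a conjecture is finite. No sublinear moment of this number can take its place.

### 1.4 Literature

The closest antecedents are the examples in [9, Section 5.2]. Example 1 there proposes a pair of distinct stationary beliefs as arising from equivalent credence functions, while Examples 3 and 4 describe cases of agreement. Section 3.3 places these examples within our characterization. The force behind our constructions, that discarding refuted conjectures favors vague ones, appears in [8] and [9, Example 5]. Anomalies of updating on set-valued information are examined by Gong and Meng [11].

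For additive beliefs, our question is answered by Kakutani [13] and, with history dependence, by Kabanov, Liptser and Shiryaev [12]. Vovk [19] gives game-theoretic versions. Schervish and Seidenfeld [18] and Bier and Engelage [2] give sufficient conditions for merging with sets of priors and with convex risk measures. Acemoglu, Chernozhukov and Yildiz [1] derive lasting disagreement about a parameter from uncertainty about the interpretation of signals, and Zimper [20] derives disagreement from optimistic and pessimistic updating. Epstein and Seo [7] characterize mixtures of *iid* products of belief functions. We know of no earlier characterization of the nonadditive beliefs that equivalent credence functions can induce.

We borrow several tools. Lemma 3 is an approachability argument in the manner of Blackwell [4], using the exponential potential familiar from Cesa-Bianchi and Lugosi [6]. Combining Chernoff bounds with flows and cuts on a tree follows Lyons and Pemantle [15]. The step specific to our problem is Lemma 4, which turns a small common component into equivalence while leaving every one-period belief exactly as prescribed.

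## 2 A Model of Beliefs

### 2.1 Structure

We use the model of [9], without signals. In each period $t=0,1,\ldots$ an output is drawn from a finite set $Y$. The state space is $\Omega=Y^{\mathbb N}$. We write $H$ for the set of finite histories, $h_0$ for the empty history, $hg$ for concatenation, $[h]$ for the set of states beginning with $h$, and $\omega^t$ for the first $t$ outputs of $\omega$.

A *conjecture* is a nonempty closed set $A\subseteq\Omega$. It *survives* $h$ if $A\cap[h]\neq\emptyset$, and it then predicts

$$Y_h(A)=\{y\in Y: A\cap[hy]\ne\emptyset\}.$$

A *credence function* is a probability measure on the conjectures, with the $\sigma$-algebra generated by the survival events. Credence functions are *equivalent* if they have the same null sets.

Restricting attention to closed sets is harmless for our question, since a set and its closure make the same predictions. Our necessity proofs use only survival events and apply verbatim to more general conjectures.

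### 2.2 Beliefs and Bets

A *belief system* $m$ assigns to each history $h$ a probability distribution $m_h$ over the nonempty subsets of $Y$. This is the Möbius transform of the capacity $Y'\mapsto\sum_{B\subseteq Y'}m_h(B)$. The sets with $m_h(B)>0$ are *focal*. The system is *stationary* if $m_h$ does not depend on $h$.

For any real weights $n(B)$ on subsets of $Y$, put $\hat n(y)=\sum_{B\ni y}n(B)$. The *plausibility* of $y$ after $h$ is $p_h(y)=\hat m_h(y)$. Define $P(h_0)=1$ and $P(hy)=P(h)p_h(y)$. The credence function $\phi$ *induces* $m$ if

$$\phi\{A:Y_h(A)=B\}=P(h)\,m_h(B)\qquad\text{for all }h\text{ and all }B\neq\emptyset. \tag{1}$$

Thus $P(h)$ is the weight surviving $h$, and $m_h$ is the distribution of the survivors' predictions. This is the updating rule of [9], which is Dempster's rule.

Two agents *can bet* after $h$ if there is $z:Y\to\mathbb R$ such that $z$ has positive Choquet integral for one and $-z$ has positive Choquet integral for the other. By separation, this holds exactly when the cores of their capacities are disjoint. Billot, Chateauneuf, Gilboa and Tallon [3] connect this condition to trade among risk averse agents without aggregate uncertainty.

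### 2.3 Reconcilable Beliefs

There are agents $i=1,\ldots,I$, with belief systems $m^i$ and associated $p^i_h$ and $P_i$.

**Definition 1** *The belief systems are:*

*[1.1] reconcilable if they are induced by equivalent credence functions;*

*[1.2] regular if there are a family $\mathcal F$ with union $Y$ and a number $\delta\in(0,1)$ such that every $m^i_h$ has exactly the focal sets $\mathcal F$, each with weight at least $\delta$;*

*[1.3] rich if they are regular and $\mathcal F$ contains every singleton and some larger set.*

By (1), reconcilable stationary systems have the same focal sets. They are therefore regular once we delete outputs lying in no focal set. Regularity thus costs nothing in the stationary case.

For regular systems every $P_i(h)$ is positive, and we write

$$P_i(g|h)=\frac{P_i(hg)}{P_i(h)},\qquad W(g|h)=\min_j P_j(g|h),\qquad p_h^{[s]}(y)=\prod_i p^i_h(y)^{s_i},$$

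where $s$ ranges over the set $\Delta I$ of probability vectors on the agents. We drop the subscript $h$ for stationary systems.

## 3 Stationary Beliefs

### 3.1 An Example

Let $Y=\{0,1\}$ and consider the stationary beliefs

| Set | $m^1$ | $m^2$ |
|---|---|---|
| $\{0\}$ | 0.6 | 0.1 |
| $\{1\}$ | 0.1 | 0.6 |
| $\{0,1\}$ | 0.3 | 0.3 |

These agents can bet at even odds after every history.

The obvious way to induce $m^i$ is to draw sets $B_0,B_1,\ldots$ independently from $m^i$ and form the conjecture $B_0\times B_1\times\cdots$. The resulting credence functions are singular, since the frequencies of the sets can be read off the conjecture.

There is another way, which for now we carry out only approximately. For $K\geq1$, let *theory* $(j,K)$ draw $B_0,\ldots,B_{K-1}$ independently from $m^j$, draw a sequence $\xi$ of fair coin tosses, and propose $B_0\times\cdots\times B_{K-1}\times\{\xi\}$. Up to normalization, agent $i$ gives theory $(i,K)$ weight $K^{-2}$ and gives theory $(j,K)$, $j\neq i$, weight $4^{-K}$. The two credence functions are equivalent. Both agents are certain that the outputs will eventually come from a fair coin.

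Suppose the coin is fair from the start, and put $Z_t=2^tP_i(\omega^t)$. After $t$ periods, agent $i$'s surviving weights, multiplied by $2^t$, are as follows:

- at least $Z_t/(t+1)$ on the theories $(i,K)$ with $K>t$, all of which predict according to $m^i$;
- $\sum_{K\le t}K^{-2}Z_K$ on her other theories $(i,K)$;
- at most $\sum_K4^{-K}2^K=1$ on the theories $(j,K)$.

For $0\le K\le t$, the expectation of $Z_K/Z_t$ is $\big(\frac12(\frac1{1.8}+\frac1{0.8})\big)^{t-K}=(65/72)^{t-K}$. The expected odds against the first group are therefore $O(1/t)$, and agent $i$'s belief converges in probability to $m^i$. Each agent becomes convinced that the fair coin has yet to arrive.

### 3.2 A Dichotomy

A *cover* of $\mathcal F$ is a vector $v\in\mathbb R_+^Y$ with $\sum_{y\in B}v(y)\ge1$ for every $B\in\mathcal F$. It is *exact* if all these inequalities are equalities. It is *disputed* if $p^i(y)\neq p^j(y)$ for some agents $i,j$ and some $y$ with $v(y)>0$. Define

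$$\kappa(v)=\min_{s\in\Delta I}\ \sum_{y}v(y)\,p^{[s]}(y).$$

**Proposition 1** *Let the belief systems be stationary and regular.*

*[1.1] If $\kappa(v)>1$ for every disputed cover $v$, then the systems are reconcilable.*

*[1.2] Otherwise, for any credence functions $\phi_1,\ldots,\phi_I$ inducing them, no nonzero measure lies below every $\phi_i$. In particular, the systems are not reconcilable, and if $I=2$ then $\phi_1$ and $\phi_2$ are mutually singular.*

**Remark 1 (Intuition for the Proof)** Beliefs do not determine how a conjecture's predictions after different histories are correlated, and we exploit this freedom. The condition in [1.1] supplies a theory that is refuted at least as fast as any agent's beliefs require, up to a constant. Every agent can then give it some weight. To go further, we show that a quarter of an agent's remaining weight can always be assigned to a theory that reflects her own views for a while and then turns into the common one. The other agents can give this hybrid a small weight. Taking turns exhausts everyone's weight. ■

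**Proof of Proposition 1.** We first collect four lemmas, which do not require stationarity and are proved in Appendices A.1–A.4.

A *flow* is a function $N:H\times\mathcal F\to\mathbb R_+$ such that, writing $N(h)=\sum_BN(h,B)$,

$$N(hy)=\sum_{B\ni y}N(h,B)\qquad\text{for all }h,y .$$

Its *mass* is $|N|=N(h_0)$, and a *unit flow* has mass one. Note that $N(h,B)\le N(h)\le|N|$. Agent $i$'s beliefs define the unit flow $M_i(h,B)=P_i(h)m_h^i(B)$. A measure $\nu$ on conjectures *generates* $N$ if $\nu\{Y_h(A)=B\}$ equals $N(h,B)$ for $B\in\mathcal F$ and equals zero for other nonempty $B$.

**Lemma 1** *Every flow $N$ is generated by a measure of total mass $|N|$.*

Let $S$ be the union of the supports of the exact covers, which is empty if there are none. If $n\in\Delta\mathcal F$ has full support and $v$ is a cover, then

$$v\cdot\hat n=\sum_Bn(B)\sum_{y\in B}v(y)\ge1,\quad\text{with equality if and only if $v$ is exact.}\tag{2}$$

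**Lemma 2** *Let $w\in\mathbb R^Y$ be strictly positive. Suppose $v\cdot w\ge1$ for every cover $v$, with equality only if $v$ is supported in $S$. Then some $n\in\Delta\mathcal F$ satisfies $\hat n\le w$, with strict inequality outside $S$.*

Say that plausibilities *agree on $S$* if $p^i_h(y)=p^j_h(y)$ for all $i,j,h$ and all $y\in S$.

**Lemma 3** *Let the systems be regular, with plausibilities that agree on $S$. Suppose there is $\gamma>0$ such that, for every $h$ and $s$, some $n\in\Delta\mathcal F$ satisfies $\hat n\le p_h^{[s]}$ on $S$ and $\hat n\le e^{-\gamma}p_h^{[s]}$ outside $S$. Then there are a constant $L$ and unit flows $G_h$ with $G_h(g)\le L\,W(g|h)$ for all $h,g$.*

Let $\ell(h)$ count the outputs in $h$ that lie outside $S$. For $K\geq1$, let $H_K$ be the set of histories with $\ell(h)=K$ whose last output lies outside $S$. Let $i(1),i(2),\ldots$ run cyclically through the agents, and put $\theta_k=2^{1-k}\delta$.

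**Lemma 4** *Let the systems be regular, with plausibilities that agree on $S$. There is $\beta\in(0,1]$, depending only on $\mathcal F$, for which the following holds. Suppose that for each $k\ge1$ we have numbers $L_k,C_k$, an integer $K_k\ge1$, and unit flows $G_{k,h}$ for $h\in H_{K_k}$, such that*

$$L_k(1-\theta_k\beta)^{K_k}\le\theta_k, \tag{3}$$

$$G_{k,h}(g)\le\min\{L_kP_{i(k)}(g|h),\ C_kW(g|h)\}\quad\text{for all }g. \tag{4}$$

*Then there are nonzero flows $N_k$ and numbers $b_{jk}>0$ with $M_j=\sum_kb_{jk}N_k$ for every $j$, and*

$$N_k(hg,B)=N_k(h)\,G_{k,h}(g,B)\quad\text{for all }h\in H_{K_k},\ g\in H,\ B\in\mathcal F. \tag{5}$$

*If $\nu_k$ generates $N_k$, the measures $\phi_j=\sum_kb_{jk}\nu_k$ are equivalent credence functions inducing the systems.*

**[Proposition 1.1]** An exact cover has $\kappa(v)\le v\cdot p^1=1$ by (2), and hence is undisputed. Plausibilities therefore agree on $S$.

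Fix $s$. A disputed cover satisfies $v\cdot p^{[s]}>1$ by assumption. An undisputed cover satisfies $v\cdot p^{[s]}=v\cdot p^1\geq 1$, with equality only if it is exact. Lemma 2 gives $n_s\in\Delta\mathcal F$ with $\hat n_s\le p^{[s]}$, strictly outside $S$.

On $S$, the vector $p^{[s]}$ does not depend on $s$. Outside $S$, we have $\hat n_s\le e^{-\gamma_s}p^{[s']}$ for some $\gamma_s>0$ and all $s'$ in a neighborhood of $s$. Compactness of $\Delta I$ now gives the hypothesis of Lemma 3. In Lemma 4, take $G_{k,h}=G_h$ and $L_k=C_k=L$, and take $K_k$ large enough for (3). Lemma 1 supplies the measures $\nu_k$.

**[Proposition 1.2]** Let $v$ be a disputed cover with $\kappa(v)\le1$, and let $\nu\le\phi_i$ for all $i$. For $h=(y_0,\ldots,y_{t-1})$, put $V(h)=\prod_\tau v(y_\tau)$.

For $\nu$-almost every $A$, each nonempty $Y_h(A)$ belongs to $\mathcal F$. By induction on $t$, the sum of $V(h)$ over the histories of length $t$ that such an $A$ survives is at least one. Integrating, the total mass of $\nu$ satisfies

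$$|\nu|\le\sum_{h\in Y^t}V(h)\min_iP_i(h).$$

For any $s$, let $\rho=v\cdot p^{[s]}$ and $q(y)=v(y)p^{[s]}(y)/\rho$. Draw $y_0,y_1,\ldots$ independently from $q$, and let $X_i(t)=\sum_{\tau<t}\log\big(p^i(y_\tau)/p^{[s]}(y_\tau)\big)$. The bound becomes

$$|\nu|\le\rho^t\,\mathbb E\exp\Big(\min_iX_i(t)\Big). \tag{6}$$

Since $\sum_is_iX_i(t)=0$, the minimum in (6) is nonpositive.

Suppose $v$ is exact, so that $v\cdot p^i=1$ for all $i$. Take $s$ uniform. Because $v$ is disputed, the arithmetic-geometric mean inequality gives $\rho<1$, and (6) gives $\nu=0$.

Suppose $v$ is not exact. Choose $s$ with $\rho\le1$, and $i$ with $s_i>0$. By (2), $v\cdot p^i>1\ge v\cdot p^{[s]}$, so the increments of $X_i$ are not almost surely zero. Hence $|X_i(t)|\to\infty$ in probability, by the law of large numbers if their mean is nonzero and by the central limit theorem otherwise. The identity $\sum_js_jX_j=0$ implies $\min_jX_j\le-s_i|X_i|$. Bounded convergence in (6) again gives $\nu=0$. ■

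### 3.3 How Much Disagreement?

**Corollary 1** *For stationary, rich belief systems, the following are equivalent:*

*(i) the systems are reconcilable;*

*(ii) $\sum_y p^{[s]}(y)>1$ for every $s\in\Delta I$;*

*(iii) some $q\in\Delta Y$ satisfies $\sum_yq(y)\log\big(p^i(y)/q(y)\big)>0$ for every $i$.*

**Proof.** The covers are the vectors $v\ge\mathbf 1$. If the plausibilities differ, all covers are disputed and $\mathbf 1$ minimizes $\kappa$. If they coincide, no cover is disputed and $\kappa(\mathbf 1)=\sum_Bm^1(B)|B|>1$. Thus (i) and (ii) are equivalent by Proposition 1. Next, Jensen's inequality gives

$$\log\sum_yp^{[s]}(y)=\max_{q\in\Delta Y}\ \sum_is_i\sum_yq(y)\log\frac{p^i(y)}{q(y)},$$

with the maximum attained at $q$ proportional to $p^{[s]}$. The maximand is continuous, concave in $q$ and linear in $s$. The minimax theorem gives the equivalence of (ii) and (iii). ■

Condition (iii) asks for an *iid* process under which each agent's conjectures are refuted more slowly than those of a Bayesian who knows the process. The absence of betting asks for more, namely a distribution in every agent's core.

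**Example 1** Let $Y=\{0,1\}$. Agent 1 gives weights $a,b,\varepsilon>0$ to $\{0\},\{1\},Y$, where $a>b$, and agent 2 gives them weights $b,a,\varepsilon$. By symmetry and convexity, the sum in (ii) is smallest at equal weights, where it is $2\sqrt{(a+\varepsilon)(b+\varepsilon)}=\sqrt{(1+\varepsilon)^2-(a-b)^2}$. Hence

$$\text{the agents can bet}\iff a-b>\varepsilon,$$

$$\text{the beliefs are reconcilable}\iff a-b<\sqrt{2\varepsilon+\varepsilon^2}.$$

For small $\varepsilon$, almost the entire reconcilable range involves perpetual betting. Setting $\varepsilon=0.01$ gives the figures in Section 1.2. The beliefs in Section 3.1 are also reconcilable, so they can be held exactly, after every history. ■

**Example 2** The focal sets in Examples 3 and 4 of [9] are, respectively, the three pairs in a three-element set and the cells of a partition. Each family has a strictly positive exact cover. For these families plausibilities determine the weights, so stationary beliefs are reconcilable only if they are identical.

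In Example 1 of [9], treat the four signal-output pairs as outputs. The focal sets are two singletons and the whole set, with weights $(2,4,6)/12$ for one agent and $(3,6,3)/12$ for the other. The credence functions proposed there put an atom on $\Omega$. This atom is never refuted while the rest of the weight decays, so they yield the stated beliefs only in the initial period. Nevertheless, every cover has $\kappa(v)\geq 6/12+9/12>1$, and Proposition 1 confirms that equivalent credence functions inducing those beliefs exist. Their cores overlap, so that example does not exhibit betting in the sense of Section 2.2. ■

## 4 History-Dependent Beliefs

For rich systems no cover is exact, so $S=\emptyset$ and $H_K=Y^K$. A *cut* is a finite set $\Pi$ of histories whose cylinders partition $\Omega$.

**Proposition 2** *Rich belief systems are reconcilable if and only if, for every agent $i$ and history $h$,*

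$$\lim_{C\to\infty}\ \inf_{\Pi}\ \sum_{g\in\Pi}\min\{P_i(g|h),\ C\,W(g|h)\}=1, \tag{7}$$

*where the infimum is over cuts.*

**Proof.** The infimum is at most one, as the cut $\{h_0\}$ shows.

Suppose equivalent credence functions induce the systems. Condition them on surviving $h$, obtaining equivalent probabilities $\phi_j^h$. Let $\nu_C$ have density $\min\{1,C\min_jd\phi^h_j/d\phi_i^h\}$ with respect to $\phi^h_i$. Its mass tends to one as $C\to\infty$. Each conjecture surviving $h$ survives $hg$ for some $g\in\Pi$. The $\nu_C$-measure of those surviving $hg$ is at most the corresponding summand in (7). Every sum in (7) is thus at least $|\nu_C|$, which proves necessity.

Conversely, fix $i,h$ and choose $C=C_{i,h}$ so that the infimum is at least $1/2$. Write $w(g)$ for the summand. We use the usual max-flow min-cut argument on a tree (cf. [16, Chapter 3]). Given $t$, set $F(g)=w(g)$ for $g\in Y^t$, and $F(g)=\min\{w(g),\sum_yF(gy)\}$ for shorter $g$. Then $F(h_0)$ is the sum of $w$ over some cut, and so is at least $1/2$.

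Place mass $1/2$ at $h_0$, and divide the mass at each $g$ among its successors in proportion to $F(gy)$. The mass at $g$ never exceeds $F(g)\le w(g)$. Passing to a subsequential limit as $t\to\infty$ and doubling, we obtain a probability measure $\mu_{i,h}$ on $[h]$ with

$$\mu_{i,h}[hg]\le2\min\{P_i(g|h),\ C_{i,h}W(g|h)\}\quad\text{for all }g. \tag{8}$$

Because singletons are focal, any probability $\mu$ on $[h]$ defines a unit flow by $G(g,\{y\})=\mu[hgy]$, with zero weight on larger sets. Apply Lemma 4 to the flows defined by $\mu_{i(k),h}$, with $L_k=2$ and $K_k$ satisfying (3). A suitable $C_k$ exists because $H_{K_k}$ is finite. ■

The following sufficient condition can be checked one history at a time.

**Corollary 2** *Rich belief systems are reconcilable if $\inf_{h,s}\sum_yp_h^{[s]}(y)>1$.*

**Proof.** Let $e^\gamma$ be the infimum. The distribution on singletons proportional to $p_h^{[s]}$ satisfies the hypothesis of Lemma 3. Apply Lemma 4 as in the proof of Proposition 1.1. ■

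For example, suppose each agent always gives weight $\varepsilon<1$ to $Y$ and divides the rest among the singletons, with shares bounded away from zero. If $\varepsilon\ge1/|Y|$, Corollary 2 applies. Equivalence then places no further restriction on how the shares vary across agents and histories.

## 5 Small Worlds

### 5.1 A Common Partition

Following [9], a credence function is *Savage Bayesian* if it is concentrated on the cells of a partition of $\Omega$. One might expect a common partition to restore agreement, since the complete sequence of outputs then identifies the true conjecture. For rich beliefs it makes no difference.

**Proposition 3** *If rich belief systems are reconcilable, then they are induced by equivalent Savage Bayesian credence functions on a common partition of $\Omega$ into finite sets.*

Appendix A.5 gives the proof. In particular, the agents of Section 3.1 can be Savage Bayesians with a common partition and equivalent priors, and still bet after every history.

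This is consistent with the merging result in [9, Proposition 4], where the cells are single states. With larger cells, a cell can survive several histories of the same length. The events on which the agents condition then overlap, and the martingale argument for merging is unavailable.

### 5.2 When Do Beliefs Merge?

Let $|A|$ be the number of states in $A$. For a credence function $\phi_i$ concentrated on finite conjectures, the belief in a Borel set $E\subseteq\Omega$ after $h$ is

$$\mathrm{Bel}_i(E|h)=\frac{\phi_i\{A:\emptyset\ne A\cap[h]\subseteq E\}}{\phi_i\{A:A\cap[h]\ne\emptyset\}},$$

whenever the denominator is positive. The next result assumes no regularity.

**Proposition 4**

*[4.1] Let $\phi_1,\ldots,\phi_I$ be equivalent, with $\int|A|\,d\phi_i<\infty$ for each $i$. Then for almost every conjecture $A$, every $\omega\in A$, and all $i,j$,*

$$\lim_{t\to\infty}\ \sup_E\big|\mathrm{Bel}_i(E|\omega^t)-\mathrm{Bel}_j(E|\omega^t)\big|=0 .$$

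*[4.2] Let $Y=\{0,1\}$, and let $f:\mathbb N\to\mathbb R_+$ satisfy $f(n)/n\to0$. There are two equivalent Savage Bayesian credence functions on a common partition into finite sets, with $\int f(|A|)\,d\phi_i<\infty$, and dates $t_1<t_2<\cdots$, with the following property. After every history of length $t_k$, agent 1's belief that the next output is $0$ and agent 2's belief that it is $1$ both exceed $0.88$.*

The proof is in Appendix A.6.

## 6 Discussion

Equivalence of credence functions has observable content, and for stationary beliefs Proposition 1 describes all of it. The agents must agree on the plausibility of every output in the support of an exact cover. On the other outputs they have room to differ, and for rich beliefs a little ambiguity can create enough room for perpetual betting.

Our characterizations concern beliefs about the next output, and they establish the existence of equivalent credence functions. They do not say that a typical equivalent pair disagrees. Nor can the likelihood ratios in Proposition 1 generally be bounded. If they are bounded in both directions, then so is $(p^1(y)/p^2(y))^t$, and the plausibilities coincide. We have also not characterized reconcilability for history-dependent beliefs that are not rich.

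Finally, the results qualify the view that a small world ends speculation. Agents may agree on which states to lump together, and on which collections of the resulting cells are negligible, and still bet forever. This can happen even when every cell is finite. For the agents to be sure of eventual agreement, it suffices that the expected size of a cell be finite.

## A Appendices

### A.1 Proof of Lemma 1

Assume $|N|>0$. Independently for each $h$, draw $B_h\in\mathcal F$ with probabilities $N(h,\cdot)/N(h)$, choosing arbitrarily if $N(h)=0$. Let $A$ be the set of states whose period-$t$ output lies in $B_{\omega^t}$ for every $t$. This set is nonempty and closed.

It survives $h$ exactly when each output in $h$ lies in the set drawn at the preceding history. This event is independent of $B_h$, and on it $Y_h(A)=B_h$. By induction using the flow equations, it has probability $N(h)/|N|$. Hence $|N|$ times the law of $A$ generates $N$. ■

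### A.2 Proof of Lemma 2

Consider the linear program of maximizing $\sum_Bn(B)$ over $n\in\mathbb R_+^{\mathcal F}$ subject to $\hat n\le w$. It is feasible and bounded. Its dual minimizes $v\cdot w$ over covers, so its value is at least one. If the value exceeds one, normalize an optimal $n$.

Suppose the value is one. The strict complementarity theorem of Goldman and Tucker [10] provides optimal solutions $n$ and $v$ such that, for each $y$, either $v(y)>0$ or $\hat n(y)<w(y)$. Since $v\cdot w=1$, the cover $v$ vanishes outside $S$. This $n$ is as required. ■

### A.3 Proof of Lemma 3

Put $D=\log(1/\delta)$ and $\eta=8\gamma/D^2$. Fix $h$. We define $G=G_h$ recursively, starting from $G(h_0)=1$, and track

$$\Psi(g)=\sum_i\left(\frac{G(g)}{P_i(g|h)}\right)^{\eta}.$$

At $g$, choose $s_i$ proportional to $P_i(g|h)^{-\eta}$. Take the distribution $n$ supplied by the hypothesis for $hg$ and $s$, and put $G(g,B)=G(g)n(B)$ and $G(gy)=G(g)\hat n(y)$. Then

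$$\Psi(gy)=\Psi(g)\sum_is_i\left(\frac{\hat n(y)}{p^i_{hg}(y)}\right)^{\eta}.$$

For $y\in S$, each ratio is at most one. For $y\notin S$, the sum is at most $e^{-\eta\gamma}\sum_is_ie^{\eta x_i}$, where $x_i=\log p^{[s]}_{hg}(y)-\log p^i_{hg}(y)$. The $x_i$ have $s$-weighted mean zero and lie in an interval of length $D$. Hoeffding's lemma [6, Lemma A.1] gives $\sum_is_ie^{\eta x_i}\le e^{\eta^2D^2/8}=e^{\eta\gamma}$.

Thus $\Psi(gy)\le\Psi(g)$ in both cases. It follows that $\Psi\le I$ everywhere, and $L=I^{1/\eta}$ works. ■

### A.4 Proof of Lemma 4

*Step 1: A direction of faster refutation.* Let $u$ be uniform on $\mathcal F$. By (2), Lemma 2 applies to $w=\hat u$. Let $n$ be the resulting distribution and put $d=n-u$. For some $\beta\in(0,1]$,

$$\sum_Bd(B)=0,\qquad|d(B)|\le1,\qquad\hat d\le0\text{ on }S,\qquad\hat d\le-\beta\text{ outside }S.$$

*Step 2: Extracting a common flow.* Fix $k$ and abbreviate $i=i(k)$, $\theta=\theta_k$, $K=K_k$. Let $R$ be any flow with $2^{1-k}M_i\le R\le M_i$. We construct a flow $N$ satisfying (5) and

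$$|N|=|R|/4,\qquad N\le R/2,\qquad N\le C'M_j\ \text{ for all $j$ and some finite }C'. \tag{9}$$

Observe that

$$R(h,B)\ge\theta P_i(h)\ge\theta R(h)>0. \tag{10}$$

Start with $N(h_0)=|R|/4$, and write $c(h)=N(h)/R(h)$. At histories with $\ell(h)<K$, define recursively

$$N(h,B)=c(h)\big[R(h,B)+\theta R(h)d(B)\big],\qquad N(hy)=\sum_{B\ni y}N(h,B).$$

The entries $N(h,B)$ sum to $N(h)$, and by (10) they lie between $0$ and $2c(h)R(h,B)$. Moreover,

$$c(hy)=c(h)\left[1+\theta\,\hat d(y)\frac{R(h)}{R(hy)}\right].$$

Since $R(h)\ge R(hy)$, Step 1 gives

$$c(h)\le\tfrac14(1-\theta\beta)^{\ell(h)} \tag{11}$$

whenever $\ell(h)<K$ or $h\in H_K$. In particular, $N(h,B)\le R(h,B)/2$ when $\ell(h)<K$.

Every history with $\ell\geq K$ is uniquely of the form $hg$ with $h\in H_K$. Define $N$ there by (5). Because the $G_{k,h}$ are unit flows, $N$ is a flow. By (11), (4), (3) and (10),

$$N(hg,B)\le\tfrac14(1-\theta\beta)^KP_i(h)\,L_kP_i(g|h)\le\tfrac14\theta P_i(hg)\le\tfrac14R(hg,B).$$

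It remains to check the last part of (9). Plausibilities agree on $S$ and lie in $[\delta,1]$, so $P_i(h)\le\delta^{-K}P_j(h)$ whenever $\ell(h)\le K$. Hence $N(h)\le\delta^{-K}P_j(h)$ when $\ell(h)<K$. By (4), also $N(hg)\le\delta^{-K}C_kP_j(hg)$ for $h\in H_K$. Since $M_j(h,B)\ge\delta P_j(h)$ everywhere, we can take $C'=\delta^{-K-1}\max\{1,C_k\}$.

*Step 3: Taking turns.* Put $R_j^0=M_j$. Suppose we have flows with $2^{1-k}M_j\le R_j^{k-1}\le M_j$ for every $j$. Apply Step 2 to $R^{k-1}_{i(k)}$, obtaining $N_k$, and set $b_{i(k),k}=1$. For each other $j$, the last part of (9) lets us choose $b_{jk}>0$ with $b_{jk}N_k\le R_j^{k-1}/2$. Then

$$R_j^k=R_j^{k-1}-b_{jk}N_k$$

is a flow between $2^{-k}M_j$ and $M_j$, and the recursion continues.

At each of agent $j$'s turns, the mass of her remainder is multiplied by $3/4$. Thus $|R_j^k|\to0$. Every entry of a flow is bounded by its mass, so $M_j=\sum_kb_{jk}N_k$.

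Consequently, $\phi_j=\sum_kb_{jk}\nu_k$ has mass one and satisfies (1). A set is $\phi_j$-null exactly when it is null for every $\nu_k$, and this condition does not depend on $j$. ■

### A.5 Proof of Proposition 3

We use two standard facts. By Lyapunov's theorem [17, Theorem 5.5], given finitely many nonatomic probabilities and $a\in[0,1]$, some measurable set has probability $a$ under all of them. By the isomorphism theorem [14, Theorem 17.41], any two standard Borel spaces with nonatomic probabilities are related by a measure-preserving Borel isomorphism.

By Proposition 2 and its proof, we have probabilities $\mu_{i,h}$ satisfying (8). They are nonatomic, since richness gives $P_i(g|h)\le(1-\delta)^t$ for $g\in Y^t$.

*Separating the stages.* Set $L_k=4^{k+1}$, and choose $K_1<K_2<\cdots$ satisfying (3). Choose a Borel set $D'_k\subseteq\Omega$ with $\mu_{i,h}(D_k')=4^{-k}$ for all $i$ and all $h$ of length at most $K_k$. The sets

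$$D_k=D_k'\setminus\bigcup_{l>k}D_l'$$

are pairwise disjoint. For $h\in Y^{K_k}$,

$$\mu_{i,h}(D_k)\ge4^{-k}-\sum_{l>k}4^{-l}\ge4^{-k}/2.$$

Let $\mu'_{k,h}$ be $\mu_{i(k),h}$ conditioned on $D_k$, and let $G_{k,h}$ be the unit flow it defines. By (8), condition (4) holds with our $L_k$ and some finite $C_k$. Lemma 4 supplies flows $N_k$. It suffices to generate each $N_k$ using pairwise disjoint finite subsets of $D_k$.

*Separating the conjectures within a stage.* Fix $k$, and normalize the measure that Lemma 1 gives for $N_k$. Under it, the set of histories of length $K_k$ that a conjecture survives is a random variable with finitely many values. Represent its law by a function $T(u)$, $u\in[0,1)$, constant on each of finitely many half-open intervals.

The set $J_h=\{u:h\in T(u)\}$ has length $N_k(h)/|N_k|$ and is empty if this length is zero. For nonempty $J_h$, choose a Borel isomorphism $f_h:J_h\to D_k\cap[h]$ carrying normalized Lebesgue measure to $\mu'_{k,h}$. Put

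$$A_k(u)=\{f_h(u):h\in T(u)\}.$$

These sets are nonempty and finite. They are disjoint for distinct $u$, because each $f_h$ is injective and different $f_h$ have disjoint ranges.

Let $\nu_k$ be $|N_k|$ times the law of $A_k(u)$ for uniform $u$. Predictions after histories shorter than $K_k$ are determined by $T(u)$, and so have the weights prescribed by $N_k$. For $h\in Y^{K_k}$, a conjecture surviving $hg$ predicts a singleton, and the weight of those predicting $\{y\}$ is $N_k(h)\mu'_{k,h}[hgy]$. By (5), $\nu_k$ generates $N_k$.

The sets $A_k(u)$, over all $k$ and $u$, together with the singletons of all remaining states, form the required partition. The family of cells is measurable, because injective Borel images of Borel sets are Borel [14, Theorem 15.1]. ■

### A.6 Proof of Proposition 4

**[4.1]** Define $\lambda_i(E)=\int|A\cap E|\,d\phi_i$. These are finite measures on $\Omega$. A set is $\lambda_i$-null exactly when almost every conjecture misses it, so the $\lambda_i$ are equivalent.

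Fix $i$ and drop the subscript. Let

$$\lambda^t(E)=\int\#\{\omega\in A\cap E:\ A\cap[\omega^t]=\{\omega\}\}\,d\phi .$$

Almost every conjecture is finite, so $\lambda^t$ increases to $\lambda$, and $d\lambda^t/d\lambda$ increases to one almost everywhere. Put $r_t(\omega)=\lambda^t[\omega^t]/\lambda[\omega^t]\le1$. For each fixed $u$, martingale convergence gives

$$\liminf_tr_t(\omega)\ \ge\ \lim_t\frac{\lambda^u[\omega^t]}{\lambda[\omega^t]}=\frac{d\lambda^u}{d\lambda}(\omega)$$

almost everywhere. Hence $r_t\to1$ for $\lambda$-almost every $\omega$.

Let $h=\omega^t$. The weight surviving $h$ is at most $\lambda[h]$, and is positive when $\lambda[h]$ is. The weight of the conjectures for which $A\cap[h]$ is a single point of $E$ is $\lambda^t(E\cap[h])$. Therefore

$$\mathrm{Bel}(E|h)\ \ge\ \frac{\lambda^t(E\cap[h])}{\lambda[h]}\ \ge\ \lambda(E\,|\,[h])-(1-r_t).$$

Applying this also to $E^c$, and using $\mathrm{Bel}(E|h)+\mathrm{Bel}(E^c|h)\le1$, we obtain

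$$\sup_E\big|\mathrm{Bel}(E|h)-\lambda(E\,|\,[h])\big|\le1-r_t .$$

The Blackwell–Dubins theorem [5] states that the conditional distributions of equivalent probabilities on $\Omega$, given $\omega^t$, almost surely merge in total variation. Applied to the normalized $\lambda_i$, it gives the conclusion outside a $\lambda_i$-null set. Almost every conjecture misses that set.

**[4.2]** Put $c_1=1$ and $c_k=100\sum_{l<k}2^{l+2}c_l$ for $k\geq2$. Choose $t_k$ increasing so quickly that, with $w_k=c_k2^{-t_k}$,

$$t_{k+1}>t_k+k,\qquad w_{k+1}\le w_k/101,\qquad w_kf(2^{t_k})\le2^{-k}.$$

Let $E_k$ be the event that the outputs in periods $t_k+1,\ldots,t_k+k$ are all zero, and let $D_k=E_k\setminus\bigcup_{l>k}E_l$. The sets $D_k$ are disjoint. Each depends only on periods after $t_k$, and has probability at least $2^{-k}(1-2^{-k})\ge2^{-k-1}$ under fair coin tossing.

A conjecture of *type* $(k,b)$, where $b\in\{0,1\}$, has the form

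$$\{gb\xi:\ g\in Y^{t_k}\},$$

where $\xi$ lists the outputs after period $t_k$ and is drawn by fair coin tossing conditioned on $D_k$. Distinct conjectures of these types are disjoint, and we complete them to a partition using singletons.

Up to a common normalization, agent 1 gives weights $0.9w_k$ and $0.1w_k$ to types $(k,0)$ and $(k,1)$. Agent 2 reverses these weights. The credence functions are equivalent, and $f(|A|)$ is integrable by the choice of the $t_k$.

Consider any history of length $t_k$. All conjectures of type $(k,b)$ survive and predict $\{b\}$. The types with index $l>k$ have total weight at most $w_k/100$. A conjecture with index $l<k$ survives only if $\xi$ matches $t_k-t_l-1$ given outputs. The surviving weight of these conjectures is therefore at most

$$\sum_{l<k}w_l\,2^{l+1}\,2^{-(t_k-t_l-1)}=2^{-t_k}\sum_{l<k}2^{l+2}c_l\le w_k/100 .$$

Each agent's belief in her favored output is thus at least $0.9/1.02>0.88$. ■
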